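# How Much Energy Does Over-the-Air Aggregation Save in Federated Learning from Heterogeneous Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air (OTA) federated learning lets all users transmit at once, and is expected to save energy because their signals add while the receiver noise does not. We determine how much of this saving survives data heterogeneity when arbitrary coding, feedback and local computation are allowed. For $N$ users whose losses have condition number $\kappa$, we study the least energy that guarantees squared error $\varepsilon$, in units of $\sigma^2d\log(1/\varepsilon)$, for large dimension $d$ and small $\varepsilon$. With orthogonal access, the least energy per user is exactly
$$\tau=\frac12\left(1+\sqrt{1+\frac{(N-1)(\kappa-1)^2}{N^2\kappa}}\right),$$
and the least total energy is $N\tau$. Over the air, the least energy per user exceeds $\tau/2$. Hence, under individual energy budgets, superposition saves less than 3 dB for every $N$ and $\kappa$. The least total energy over the air is $N+\sqrt\kappa$, up to a factor of 12. The saving in total energy is therefore of order $\min\{\sqrt N,1+\sqrt{\kappa/N}\}$. One analog algorithm with control variates attains all the upper bounds.

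## I. Introduction

In federated learning (FL), a server trains a model on data that stay with the users. When the users are wireless devices, the energy spent on the uplink is a main cost of training. They can take turns on the channel, or they can transmit together and let the multiple-access channel (MAC) add their updates [2]. If the users hold the same data, the second option multiplies the received energy by $N$. Their data usually differ, and it is then unclear what is gained.

The COTAF algorithm [3] treats heterogeneous data by amplifying the updates as they shrink. Gafni, Cohen and Eldar [1] add Bayesian estimation at the server and send the control variates of SCAFFOLD [4] over the air. With energy $P$ per user and round, their bounds decay as $\log R/R$ in the number of rounds $R$, and the noise on the model enters through $\sigma^2/(N^2P)$. They point to a trade-off: control variates remove the heterogeneity term, but sending them creates a new noise term. This suggests two questions. What is the best way to divide energy between the model and the control variates? Once that is done, how much is superposition worth?

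Answering them requires lower bounds for all codes. Existing bounds for OTA optimization [5], [6] concern convex problems with gradient oracles and do not involve a condition number. For digital links, the bounds of [7], [8] have order $d\log(1/\varepsilon)$ per user, and [8] leaves the dependence on $\kappa$ open. Bounds that grow as $\sqrt\kappa$ are known when the local operations or the compressors are restricted [9]–[11]. Bounds of order $d^2$ bits are known for linear systems and related problems [12], [13], but they give no convergence rate in terms of $\kappa$. To our knowledge, no earlier result determines the energy of either kind of uplink as a function of $N$ and $\kappa$.

Our first contribution is the exact minimum energy for orthogonal access, including its constant. This is the benchmark against which superposition must be measured.

Our second contribution concerns individual energy budgets, the constraint used in [1]. No OTA protocol improves on the benchmark by a factor of two. A single user whose data differ from everyone else's is enough to force this.

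Our third contribution is that the minimum total energy over the air has order $N+\sqrt\kappa$, compared with $N+\sqrt{N\kappa}$ for orthogonal access. Superposition thus saves only a constant factor when $\kappa\le N$, and never more than order $\sqrt N$.

The algorithm builds on known ideas. Its local step is the primal-dual step of FedPD [14]. Acceleration from randomized proximal or compressed updates appears in [15]–[17], and the order $N+\sqrt{N\kappa}$ is familiar as an oracle complexity [10]. The lower bounds use conditioning to reduce correlations [18], [19], centered resolvents from free probability [20], and a splitting of the channel noise as in [6]. The main new steps are a martingale that tracks the progress of an arbitrary protocol, and an instance in which almost all users are hard to serve simultaneously.

Section II defines the problem. Section III gives the algorithm, and Section IV the lower bounds. Section V evaluates the bounds, and Section VI concludes. All proofs are in the appendices.

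We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $n=N-1$. Logarithms are natural. For a tuple of vectors $z=(z_i)$, we put $z_{-i}=\sum_{j\ne i}z_j$.

## II. System Model and Problem Formulation

### A. Learning Task

Each of $N\ge2$ users holds a loss $f_i:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $\theta^*$ of $\frac1N\sum_if_i$. We assume:

*AS1:* Each $f_i$ is $\mu$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\mu>1$.

*AS2:* The minimizer of each $f_i$ lies in the unit ball.

No similarity between the losses is assumed.

### B. Communication Channel Model

In channel use $t$, user $i$ sends a real number $X_{i,t}$, and the server receives
$$Y_t=\sum_iX_{i,t}+Z_t,\qquad Z_t\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.}$$
As in [1], the downlink is free and noiseless, so we let every user see $Y_t$ immediately.

A *protocol* has any finite number of channel uses. The input $X_{i,t}$ is any measurable function of $f_i$, earlier outputs, and private and public randomness. The final estimate $\hat\theta$ is a function of the outputs and the public randomness. A protocol is *orthogonal* if in each channel use only one user, chosen from the public history, may transmit.

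### C. Energy Coefficients

A protocol is *$\varepsilon$-accurate* if $\mathbb E|\hat\theta-\theta^*|^2\le\varepsilon$ on every instance satisfying AS1 and AS2. User $i$ spends the energy $E_i=\mathbb E\sum_tX_{i,t}^2$. The *per-user cost* is the supremum of $\max_iE_i$ over instances. The *total cost* is the supremum of $\sum_iE_i$.

Let $E^*(d,\varepsilon)$ be the infimum of the cost over $\varepsilon$-accurate protocols. Its *energy coefficient* is
$$e=\lim_{\varepsilon\to0}\lim_{d\to\infty}\frac{E^*(d,\varepsilon)}{\sigma^2d\log(1/\varepsilon)}.\tag{1}$$
Lower bounds on $e$ refer to lower limits, and upper bounds to upper limits. We write $e^{\rm user}_{\rm orth},e^{\rm sum}_{\rm orth}$ for orthogonal protocols, and $e^{\rm user}_{\rm air},e^{\rm sum}_{\rm air}$ for all protocols.

The order of limits describes large models, for which sending a Hessian is unaffordable. The number of channel uses is not charged, so our lower bounds hold at every bandwidth.

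## III. The Split-Energy Aggregation (SEA) Algorithm

### A. Algorithm Design

SEA sends each model update twice. A dedicated slot refreshes that user's control variate, and a shared slot improves the estimate of the sum. The shared slot receives $h\ge0$ times the energy of one dedicated slot. Control variates are computed from the channel outputs, so the users and the server always hold identical copies.

Fix a small signal-to-noise ratio $p>0$ and put $H=1+h$. Define $\omega>0$ by
$$\frac{\omega+\mu}{\omega+\beta}=\phi:=\sqrt{\frac{n+1/(\kappa H)}{n+\kappa/H}}\in(1/\kappa,1).$$
Set $k_1=\omega(\mu+\beta)+2\mu\beta$, $k_2=2\omega+\mu+\beta$, and
$$\tau_h=\frac{n+1/H+\sqrt{(n+\kappa/H)(n+1/(\kappa H))}}{2N}.\tag{2}$$
Note that $\tau_0$ is the constant $\tau$ of the abstract.

**Algorithm 1 (SEA).** Start from $\theta=0$ and $c_1=\dots=c_N=0$. In each round:

1. User $i$ computes the update $r_i=x_i-\theta$, where $x_i$ minimizes $f_i(x)-\langle c_i,x\rangle+\frac\omega2|x-\theta|^2$.
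2. Each user in turn sends the scalar $\sigma d^{1/4}|r_i|$. Rescaling the output gives $\ell_i\sim\mathcal N(|r_i|,d^{-1/2})$.
3. Each user in turn sends $\sigma\sqrt{pd}\,r_i/|r_i|$, using any unit direction if $r_i=0$. Multiplying the output by $\ell_i/(\sigma\sqrt{pd})$ gives $\hat r_i$.
4. If $h>0$, let $\ell^2=\sum_i\ell_i^2+d^{-1/4}$. All users send $\sigma\sqrt{hpd}\,r_i/\ell$ simultaneously. Multiplying the output by $\ell/(\sigma\sqrt{hpd})$ gives $\hat s$.
5. With $\tilde s=(\sum_i\hat r_i+h\hat s)/H$, everyone sets
$$\theta\leftarrow\theta+\frac{pk_1}{2\tau_hN\mu\beta}\,\tilde s,\qquad c_i\leftarrow c_i-\frac{pk_2}{2\tau_h}\Big(\hat r_i-\frac1N\sum_j\hat r_j\Big).$$

The estimate $\tilde s$ weights the two observations of $\sum_ir_i$ by their precisions, in the spirit of the Bayesian aggregation of [1].

### B. Theoretical Analysis

**Theorem 1.** *Under AS1 and AS2, as $p\to0$, SEA achieves the total energy coefficient $(N+h)\tau_h$. For $h=0$ it is orthogonal and achieves the per-user coefficient $\tau$. For $h=N\sqrt\kappa/(2N+\sqrt\kappa)$, its total coefficient is at most $N+\sqrt\kappa$.*

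The proof is in Appendix B. With the latter choice of $h$, almost all energy goes to the control variates when $\kappa\ll N^2$. When $\kappa\gg N^2$, it is divided equally between the dedicated slots and the shared slot.

## IV. Lower Bounds for Arbitrary Protocols

### A. An Information Inequality

Consider $M\ge2$ parties in dimension $D$. Fix numbers $0<a_i<b_i$ and $\omega_i$. Put $\Omega=\sum_i\omega_i/(M-1)$, and assume that
$$0<a_i+\omega_i<\Omega<b_i+\omega_i.$$
Define
$$q_i^+=\frac{\Omega}{a_i+\omega_i}-1>0,\qquad q_i^-=\frac{\Omega}{b_i+\omega_i}-1<0,\qquad v_i=-q_i^+q_i^-,$$
and let $\alpha_i\in(0,1)$ solve $\alpha_iq_i^++(1-\alpha_i)q_i^-=0$.

Party $i$ holds a symmetric matrix $A_i$. It has eigenvalue $a_i$ on a uniformly random subspace of dimension $\lfloor\alpha_iD\rfloor$, and eigenvalue $b_i$ on the orthogonal complement. The matrices are independent. For a public unit vector $u$, let $\theta^*$ minimize the sum of the losses
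$$\tfrac12\theta^TA_i\theta-\langle(A_i+\omega_iI)u,\theta\rangle.\tag{3}$$

A *blackboard protocol* has finitely many steps. In each, a party chosen from the public history publishes a possibly real-valued function of its matrix, its private randomness and that history. Let $\mathcal T$ be the transcript, including the public randomness, and let $I_i=I(A_i;\mathcal T)$.

**Proposition 1.** *Fix $\varepsilon\in(0,1)$. Consider blackboard protocols with $D\to\infty$ and $\sum_iI_i=O(D)$, whose outputs $\hat\theta(\mathcal T)$ satisfy $\mathbb E|\hat\theta-\theta^*|^2\le\varepsilon$. There is a constant $C$, depending only on $M$ and $(a_i,b_i,\omega_i)$, for which the following hold.*

*(a) If $M=2$ and $v_1v_2<1$, then*
$$\liminf_{D\to\infty}\frac{2I_1}{D}\ge\frac1{1-v_1v_2}\log\frac1{C\varepsilon}.$$

*(b) If all $v_i$ equal $v<1/(M-1)$, then*
$$\liminf_{D\to\infty}\frac{2\sum_iI_i}{D}\ge\frac{M}{1-(M-1)v}\log\frac1{C\varepsilon}.$$

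The proof is in Appendix C. Part (a) charges party 1 alone, and lets party 2 reveal any fixed multiple of $D$ nats for free. This is what makes it useful on the MAC: nearly all of the receiver noise can be assigned to one user, and the argument can be repeated for each user.

The next three theorems are proved in Appendix D.

### B. Orthogonal Access

**Theorem 2.** *For all $N\ge2$ and $\kappa>1$,*
$$e^{\rm user}_{\rm orth}=\tau,\qquad e^{\rm sum}_{\rm orth}=N\tau.$$

Thus no code improves on the analog transmissions of SEA, even in the leading constant.

### C. Per-User Energy over the Air

**Theorem 3.** *For all $N\ge2$ and $\kappa>1$,*
$$\frac\tau2<\frac{\tau^2}{2\tau-1}\le e^{\rm user}_{\rm air}\le\tau.$$

The lower bound uses instances in which $N-1$ users hold the same loss.

In the model of [1], each user spends at most $P$ per round. Theorem 3 shows that, in the limit (1), every algorithm then needs at least $\frac\tau2\cdot\frac{\sigma^2d}{P}\log\frac1\varepsilon$ rounds. Here $\tau$ has order $1+\sqrt{\kappa/N}$. The factor $1/N^2$ in the noise terms of [1], [3] can help at coarse accuracy, but it does not carry over to the optimal convergence exponent.

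### D. Total Energy over the Air

**Theorem 4.** *For all $N\ge2$ and $\kappa>1$,*
$$\max\{N,\sqrt\kappa/11\}\le e^{\rm sum}_{\rm air}\le N+\sqrt\kappa.$$

Comparing with Theorem 2, and up to absolute constants,
$$\frac{e^{\rm sum}_{\rm orth}}{e^{\rm sum}_{\rm air}}\asymp\begin{cases}1,&\kappa\le N,\\ \sqrt{\kappa/N},&N\le\kappa\le N^2,\\ \sqrt N,&\kappa\ge N^2.\end{cases}$$
If $\kappa=o(N^2)$, Theorem 4 gives $e^{\rm sum}_{\rm air}=(1+o(1))N$. In that range, ill-conditioning costs no extra energy to leading order.

For the bound $\sqrt\kappa/11$, we give $N-1$ users their own subproblems, each of dimension of order $d/N$. The subproblems lie in mutually orthogonal subspaces whose positions are hidden. Each user must therefore describe its vectors in a space of dimension comparable to $d$, although its own subproblem is much smaller.

## V. Numerical Analysis

The table evaluates Theorems 2–4 for $N=100$. The entries are rounded values of the formulas, not simulations.

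| $\kappa$ | $e^{\rm user}_{\rm orth}$ | $e^{\rm user}_{\rm air}$ | $e^{\rm sum}_{\rm orth}$ | $e^{\rm sum}_{\rm air}$ |
|---|---|---|---|---|
| $10^2$ | 1.20 | 1.03 to 1.20 | 120 | 100 to 110 |
| $10^4$ | 5.50 | 3.02 to 5.50 | 550 | 100 to 200 |
| $10^6$ | 50.3 | 25.4 to 50.3 | 5025 | 100 to 1100 |

## VI. Conclusions

We found the minimum energy of high-accuracy FL from heterogeneous data, exactly for orthogonal access and within absolute constants over the air. Superposition saves less than 3 dB per user. It saves more than a constant factor in total only when the condition number is large compared with the number of users.

These are worst-case results for the limit (1) and a channel without fading. They do not limit the bandwidth savings of OTA aggregation. The exact constants in Theorems 3 and 4 remain open.

## Appendix A: Technical Lemmas

In the setting of Section IV-A, let $q_i=\Omega(A_i+\omega_iI)^{-1}-I$. This matrix determines $A_i$, and its eigenvalues are $q_i^\pm$. With $s_i=q_i^++q_i^-$,
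$$q_i^2=s_iq_i+v_iI.\tag{4}$$
A tuple of matrices $Q=(Q_i)$ acts on tuples of vectors by $(Qz)_i=Q_iz_{-i}$. We put $\|Q\|^2=\sum_i\|Q_i\|^2$, $q=(q_i)$ and $\mathbf u=(u,\dots,u)$. Constants $C$ may change from line to line, but never depend on the dimension or on $\varepsilon$.

**Lemma 1 (stability).** *If each $Q_i$ is symmetric with spectrum in $[q_i^-,q_i^+]$, then $I-Q$ has an inverse of operator norm at most $C$. Moreover, $m^*=(I-q)^{-1}\mathbf u$ satisfies $\sum_im_i^*=\theta^*$ and $\Omega m^*_{-i}=(A_i+\omega_iI)(\theta^*-u)$.*

*Proof.* The matrix $B_i=\Omega(I+Q_i)^{-1}-\omega_iI$ has spectrum in $[a_i,b_i]$. Suppose that $(I-Q)m=y$, and let $\theta=\sum_im_i$. Then $\Omega m_{-i}=(B_i+\omega_iI)(\theta-y_i)$. Summing over $i$ gives
$$\Big(\sum_iB_i\Big)\theta=\sum_i(B_i+\omega_iI)y_i.$$
Hence $|\theta|\le C|y|$ and $|m|\le C|y|$, which proves the first claim. Taking $Q=q$ and $y=\mathbf u$ proves the second. ∎

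**Lemma 2 (posterior means).** *For every matrix $G$, $\operatorname{Var}\langle G,q_i\rangle\le C\|G\|^2/D$. For every observation $\mathcal F$,*
$$\mathbb E\big\|\mathbb E[q_i|\mathcal F]\big\|^2\le C\,\frac{1+I(q_i;\mathcal F)}D.$$

*Proof.* We use concentration of Haar measure [21, Ch. 5]. If $\psi$ is $L$-Lipschitz on $SO(D)$ in Frobenius norm, then $\log\mathbb Ee^{\psi-\mathbb E\psi}\le CL^2/D$. It follows that
$$\log\mathbb Ee^{\langle G,q_i-\mathbb Eq_i\rangle}\le C\|G\|^2/D,$$
which implies the variance bound.

By the Donsker–Varadhan inequality, a law with divergence $K$ from the prior and mean $\bar q$ satisfies $\langle G,\bar q-\mathbb Eq_i\rangle\le K+C\|G\|^2/D$. Optimizing over $G$ gives $\|\bar q-\mathbb Eq_i\|^2\le CK/D$. Apply this to the posterior and average. Finally, $\mathbb Eq_i=(\operatorname{tr}q_i/D)I$ and $|\operatorname{tr}q_i|\le C$. ∎

**Lemma 3 (angles).** *Let $\mathcal E_0\subset\dots\subset\mathcal E_J$ be fixed subspaces of dimension at most $k\le D-3$. Fix $x^w\in\mathcal E_w$ and $y^w\in\mathcal E_{w+1}$. Let $\chi_w$ be the squared cosine between the projections of $q_ix^w$ and $y^w$ on $\mathcal E_w^\perp$, with $\chi_w=0$ if either vanishes. Then, for $\nu=(D-k-3)/2$,*
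$$\mathbb E\prod_{w<J}(1-\chi_w)^{-\nu}\le D^J.$$

*Proof.* Replace $q_i$ by $Oq_iO^T$, where $O$ is an independent uniform orthogonal map fixing $\mathcal E_{J-1}$ pointwise. This preserves the law of $q_i$ and the values of $\chi_0,\dots,\chi_{J-2}$.

Given $q_i$, the new $\chi_{J-1}$ is either zero or has density proportional to $x^{-1/2}(1-x)^{(D'-3)/2}$ on $[0,1]$, where $D'=D-\dim\mathcal E_{J-1}$. In the latter case, the conditional mean of the last factor is at most
$$\frac{\int_0^1x^{-1/2}dx}{\int_0^1(1-x)^{(D'-3)/2}dx}\le D.$$
Induction on $J$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

The updates preserve $\sum_ic_i=0$. Put $x=\theta-\theta^*$ and $y_i=c_i-\nabla f_i(\theta^*)$, so that $\sum_iy_i=0$. Define
$$W=N\mu\beta|x|^2+\sum_i|y_i|^2,\qquad V=\sum_i|r_i|^2,\qquad k_3=(\omega+\mu)(\omega+\beta).$$

Under AS1, a displacement $\delta$ and the corresponding gradient difference $g$ satisfy $\langle g-\mu\delta,\beta\delta-g\rangle\ge0$ [22, Thm. 2.1.12]. For the points $x_i$ and $\theta^*$, we have $\delta=x+r_i$ and $g=y_i-\omega r_i$. Expanding and summing over $i$ gives
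$$k_1\Big\langle x,\sum_ir_i\Big\rangle-k_2\sum_i\langle y_i,r_i\rangle+k_3V\le-W.\tag{5}$$
In particular, $V\le CW$.

Condition on the past. The estimates $\hat r_i$ and $\hat s$ are unbiased for $r_i$ and $\sum_ir_i$. Their errors are uncorrelated, with second moments $|r_i|^2/p+o(1)$ and $V/(hp)+o(1)$. Here the $o(1)$ terms are deterministic and vanish as $d\to\infty$. The error of $\tilde s$ therefore has second moment $V/(Hp)+o(1)$. Hence the next value $W'$ of $W$ satisfies
$$\begin{aligned}\mathbb EW'\le{}&W+\frac p{\tau_h}\Big(k_1\Big\langle x,\sum_ir_i\Big\rangle-k_2\sum_i\langle y_i,r_i\rangle\Big)\\&+\frac p{4\tau_h^2}\Big(\frac{k_1^2}{NH\mu\beta}+\frac{nk_2^2}N\Big)V+Cp^2V+o(1),\end{aligned}$$
where $C$ does not depend on $p$.

We have $k_1^2/(\mu\beta k_3)=\kappa\phi+2+1/(\kappa\phi)$ and $k_2^2/k_3=\phi+2+1/\phi$. By the choice of $\phi$ and (2), the bracket in the second line equals $4k_3\tau_h$. Now (5) yields
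$$\mathbb EW'\le(1-p/\tau_h+Cp^2)W+o(1).$$

By AS2, $|\theta^*|\le\kappa$ and $|\nabla f_i(\theta^*)|\le\beta(\kappa+1)$, so initially $W\le C$. For small $p$ and large $d$, SEA is thus $\varepsilon$-accurate after
$$R=\left\lceil\frac{\log(C/\varepsilon)}{p/\tau_h-Cp^2}\right\rceil$$
rounds.

It remains to count the energy of a round. Step 2 costs $O(\sqrt d)$, and Step 3 costs $\sigma^2pd$ per user. Step 4 costs $\sigma^2hpd\,\mathbb E[V/\ell^2]$ in total. The vector $\zeta=(\ell_i-|r_i|)_i$ has $\mathbb E|\zeta|^2=Nd^{-1/2}$, and $\sqrt V/\ell\le1+d^{1/8}|\zeta|$. Hence $\mathbb E[V/\ell^2]\le1+o(1)$. Letting $d\to\infty$, then $\varepsilon\to0$, then $p\to0$ proves the first two claims.

For the stated $h$, equation (2) gives
$$\tau_h\le\frac12\Big(1+\sqrt{1+\frac\kappa{Nh}}\Big)=1+\frac{\sqrt\kappa}{2N}.$$
Multiplying the right side by $N+h$ gives $N+\sqrt\kappa$. ∎

## Appendix C: Proof of Proposition 1

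The proof follows a public approximation to the solution of $m=\mathbf u+qm$. When party $i$ reveals part of its residual, its squared residual decreases by some amount, and that of each other party $j$ increases by $v_j$ times this amount. We prove this balance for every protocol, and then bound the information needed to make all residuals small.

Terms $O(\cdot)$ and $o(\cdot)$ refer to $D\to\infty$ and may depend on $\varepsilon$. Set
$$\eta=D^{-1/2},\qquad J=\lceil D^{1/8}\rceil,\qquad\gamma=D^{-1/32}.$$
Each message depends on the private variables of one party only. Hence the parties remain independent given the public history, and a message changes only its sender's posterior. In particular, $I(q;\mathcal T)=\sum_iI_i$.

**Step 1: Refining the protocol.** Suppose the protocol ends at step $T_1$. Extend it to a step $T>T_1$ at which a tuple $\tilde m$ with $|\tilde m-m^*|^2\le\varepsilon$ is public. To do so, run a number of gradient steps on the sum of (3) that is independent of $D$, and then use the formula for $m^*_{-i}$ in Lemma 1. Each vector involved is bounded, and can be rounded to a fixed accuracy with $O(D)$ bits. The extended transcript therefore still carries $O(D)$ nats about $q$.

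We also publish auxiliary observations, which the parties ignore. After each message of party $i$, repeat the following as long as some $G$ with $\|G\|=1$ gives $\langle G,q_i\rangle$ a posterior variance $\varpi>\eta$. Choose $G$ with the largest variance, and publish $\langle G,q_i\rangle$ plus fresh $\mathcal N(0,\varpi)$ noise. Let $K$ be the total number of these observations.

Each observation moves the posterior mean of $\langle G,q_i\rangle$ by at least $\varpi/2$ in mean square, because the best linear estimate already does so. The posterior mean of $q$ is a bounded martingale, so $\mathbb EK<\infty$.

Given $q$, the transcript and earlier observations, an observation is Gaussian with variance $\varpi$. Its expected divergence from the Gaussian with the same variance, centered at the current posterior mean, is $1/2$. By the chain rule, the observations add at most $\mathbb EK/2$ nats about $q$. Lemma 2 now gives
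$$\frac\eta2\,\mathbb EK\le\frac CD\big(O(D)+\mathbb EK\big),$$
so $\mathbb EK=O(\sqrt D)$.

Let $\mathcal F_t$ be the public history after step $t$ and its auxiliary observations, and let $Q(t)=\mathbb E[q|\mathcal F_t]$. The argument above also applies to the first $T_1$ steps. For large $D$, we obtain
$$\mathbb E\|Q(T)\|^2=O(1),\qquad I(q_i;\mathcal F_{T_1})\le I_i+o(D),\tag{6}$$
and $\operatorname{Var}(\langle G,q_i\rangle|\mathcal F_t)\le\eta\|G\|^2$ for all $t$, $i$ and $G$. Each step still changes only one component of $Q(t)$.

**Step 2: A public approximate solution.** Start from $t_0=0$ and $z^0=\mathbf u$. Given $t_w$ and $z^w$, put
$$Q^w=Q(t_w),\qquad\xi^w=\mathbf u+Q^wz^w-z^w.$$
If $t_w=T$ or $|\xi^w|>1$, let $t_{w+1}=t_w$. Otherwise, let $t_{w+1}$ be the first $t>t_w$ with $t\in\{T_1,T\}$ or $\|Q(t)-Q^w\|>\gamma$. For $w<J$, define
$$\delta^w=Q^{w+1}-Q^w,\qquad\Delta^w=\delta^wz^w,\qquad z^{w+1}=z^w+\Delta^w.$$

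If $|\xi^w|\le1$, Lemma 1 bounds $z^w$, and hence $z^{w+1}$. Otherwise the process is frozen. Thus all $z^w$, $\Delta^w$ and $\xi^w$ are bounded by $C$. By (6), $\sum_w\mathbb E\|\delta^w\|^2=O(1)$.

Write $\mathbb E_w$ for expectation given $\mathcal F_{t_w}$. We use three facts.

- **(F1)** $\mathbb E_w\delta^w=0$, and the entries of $\delta_i^w$ and $\delta^w_j$ are conditionally uncorrelated for $i\ne j$. This holds because the martingales $Q_i(t)$ and $Q_j(t)$ never move in the same step.
- **(F2)** $\|\delta_i^w\|\|\delta_j^w\|\le\gamma\|\delta^w\|$ for $i\neq j$. Indeed, only the component that moves at step $t_{w+1}$ can have norm above $\gamma$.
- **(F3)** For an $\mathcal F_{t_w}$-measurable matrix $B$ and vector $x$, we have $\mathbb E_w|B(q_i-Q_i^w)x|^2\le\eta\|B\|^2|x|^2$. This is the variance bound of Step 1, applied to each row of $B$. By Jensen's inequality, it also holds with $\delta_i^w$ in place of $q_i-Q_i^w$.

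Direct substitution gives
$$\xi^{w+1}-\xi^w=Q^w\Delta^w+\delta^w\Delta^w.$$
The last term contains only products $\delta_i^w\delta_j^w$ with $i\ne j$. By (F1), $\xi^w$ is a martingale. Since $|\xi^0|=O(1/D)$, facts (F2) and (F3) and Doob's inequality give
$$\mathbb E\max_{w\le J}|\xi^w|^2=O(D^{-2}+\eta J+\gamma^2)=o(1).\tag{7}$$
If $t_J<T$ and no $|\xi^w|$ exceeds one, then $\|\delta^w\|>\gamma$ for at least $J-1$ indices. This has probability $O(1/(J\gamma^2))$. Hence $\Pr(t_J=T)\to1$.

**Step 3: The balance of residuals.** Define
$$S_i^w=\sum_{l<w}|\Delta_i^l|^2,\qquad U_i^w=v_i(M-1)^2-S_i^w+v_i\sum_{j\ne i}S_j^w,$$
$$V_i(z)=v_i|z_{-i}|^2+s_i\langle z_{-i},z_i-u\rangle-|z_i-u|^2.$$
The sequence $V_i(z^w)-U_i^w$ starts at zero. Its increments consist of $\langle\nabla V_i(z^w),\Delta^w\rangle$ and fixed multiples of $\langle\Delta_j^w,\Delta_l^w\rangle$ with $j\ne l$. By (F1)–(F3), it is a martingale with second moment $O(\eta J+\gamma^2)$. Its largest absolute value therefore tends to zero in $L^2$.

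Define the residuals before and after window $w$ by
$$r_i^w=(q_i-Q_i^w)z^w_{-i},\qquad\bar r_i^w=r_i^w-\Delta_i^w=(q_i-Q_i^{w+1})z_{-i}^w.$$
Put $x=z_{-i}^w$ and $y=Q_i^wx=z_i^w-u+\xi_i^w$. Using (4),
$$|r_i^w|^2=v_i|x|^2+s_i\langle x,y\rangle-|y|^2+\langle r_i^w,s_ix-2y\rangle.$$
The first three terms equal $V_i(z^w)+O(|\xi^w|)$. By (F3), the last has second moment at most $C\eta$. Next,
$$|r_i^w|^2=|\bar r_i^w|^2+|\Delta_i^w|^2+2\langle\bar r_i^w,\Delta_i^w\rangle,\qquad\mathbb E\langle\bar r_i^w,\Delta_i^w\rangle^2\le C\eta,\tag{8}$$
where the inequality is (F3) at index $w+1$. Since $\eta J\to0$, these estimates and (7) show that
$$\max_{i,\,w\le J}\big||r_i^w|^2-U_i^w\big|+\max_{i,\,w<J}\big||\bar r_i^w|^2+|\Delta_i^w|^2-U_i^w\big|\to0\quad\text{in }L^2.\tag{9}$$

**Step 4: Accuracy forces small residuals.** On the event $t_J=T$,
$$(I-Q^J)(z^J-\tilde m)=\mathbb E[(I-q)(m^*-\tilde m)|\mathcal F_T]-\xi^J.$$
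Lemma 1, (7) and boundedness give $\mathbb E|z^J-m^*|^2\le C\varepsilon+o(1)$. Since
$$r_i^J=q_i(z^J-m^*)_{-i}+m_i^*-z_i^J-\xi_i^J,$$
it follows from (9) that $\mathbb EU_i^J\le C\varepsilon+o(1)$.

Let $w_*$ be the first $w$ with $t_w=T_1$, or $J$ if there is none. The sequence $\theta^w=\sum_iz_i^w$ is a bounded martingale. By (F1) and the optimality of conditional means,
$$\mathbb E\sum_i(S_i^J-S_i^{w_*})=\mathbb E|\theta^J-\theta^{w_*}|^2\le\mathbb E\big|\theta^J-\hat\theta\,\mathbf 1\{t_{w_*}=T_1\}\big|^2\le C\varepsilon+o(1).$$
Since $U_i^{w_*}\le U_i^J+S_i^J-S_i^{w_*}$, we conclude that
$$\mathbb EU_i^{w_*}\le C\varepsilon+o(1).\tag{10}$$
The residuals are thus already small when the original protocol ends.

**Step 5: The information cost.** Let $\mathcal E_w$ be spanned by all components of $z^l$ and $\xi^l$ with $l\le w$. Its dimension is at most $k=2M(J+1)$. Let $P_w$ and $P_w^\perp$ be the projections on $\mathcal E_w$ and its complement.

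Fix $i$. Define $\chi_w$ as in Lemma 3, with $x^w=z^w_{-i}$ and $y^w=\Delta_i^w$, and let
$$\Phi_i=-\sum_{w<w_*}\log(1-\chi_w).$$
Given $\mathcal F_{T_1}$, everything in $\Phi_i$ other than $q_i$ is fixed. Apply the Donsker–Varadhan inequality to the posterior and the prior of $q_i$, and use Lemma 3. This gives $\nu\,\mathbb E\Phi_i\le I(q_i;\mathcal F_{T_1})+J\log D$. By (6),
$$2I_i/D\ge\mathbb E\Phi_i-o(1).$$

Since $Q_i^wz^w_{-i}\in\mathcal E_w$, we have $P_w^\perp q_iz^w_{-i}=P_w^\perp r_i^w$. The distance from this vector to the span of $P_w^\perp\Delta_i^w$ is at most $|\bar r_i^w|$. Thus $(1-\chi_w)|P_w^\perp r_i^w|^2\le|\bar r_i^w|^2$, and
$$-\log(1-\chi_w)\ge\log\frac{|P_w^\perp r_i^w|^2+\varepsilon}{|\bar r_i^w|^2+\varepsilon}.$$

By (F3), $\mathbb E|P_wr_i^w|^2\le C\eta J$. The function $\log(x+\varepsilon)$ is $1/\varepsilon$-Lipschitz for $x\ge0$. Using (8), we may therefore replace $|P_w^\perp r_i^w|^2$ by $|\bar r_i^w|^2+|\Delta_i^w|^2$, with total expected error $O(J\sqrt\eta+J^2\eta)=o(1)$. Hence
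$$\frac{2I_i}D\ge\mathbb E\sum_{w<w_*}\log\Big(1+\frac{|\Delta_i^w|^2}{|\bar r_i^w|^2+\varepsilon}\Big)-o(1).\tag{11}$$

Let $\mathcal G$ be the event that the expression in (9) is at most $\varepsilon$. Then $\Pr(\mathcal G)\to1$. Put $Y_i^w=U_i^w+2\varepsilon$, and interpolate $S_i$ and $Y_i$ linearly between integer values of $w$. On $\mathcal G$, for $0\le t\le1$,
$$Y_i^{w+t}\ge Y_i^w-t|\Delta_i^w|^2\ge|\bar r_i^w|^2+\varepsilon+(1-t)|\Delta_i^w|^2>0.$$
So on $\mathcal G$, the $w$th summand in (11) is at least $\int_w^{w+1}dS_i/Y_i$. Off $\mathcal G$ it is nonnegative. Therefore
$$\frac{2I_i}D\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\int_0^{w_*}\frac{dS_i}{Y_i}\Big]-o(1).\tag{12}$$

**Step 6: Integration.** For (a), put $Z=Y_1+v_1Y_2$. On $\mathcal G$ we have $Z\ge Y_1$ and $dZ=-(1-v_1v_2)\,dS_1$. Thus
$$\int_0^{w_*}\frac{dS_1}{Y_1}\ge\frac1{1-v_1v_2}\log\frac{Z^0}{Z^{w_*}}.$$

For (b), put $Z=\frac1M\sum_iY_i$, $S=\sum_iS_i$ and $\Gamma=M/(1-(M-1)v)$. Then $dS=-\Gamma\,dZ\ge0$ and $(1+v)\,dS_i=v\,dS-dY_i$. All $Y_i$ start at $Z^0$. Using $\sum_i1/Y_i\ge M/Z$ and $\sum_i\log Y_i\le M\log Z$, we obtain
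$$\sum_i\int_0^{w_*}\frac{dS_i}{Y_i}\ge\frac{M(v\Gamma+1)}{1+v}\log\frac{Z^0}{Z^{w_*}}=\Gamma\log\frac{Z^0}{Z^{w_*}}.$$

In both cases $Z^0\ge1/C$. By (9), the negative part of $U_i^{w_*}$ tends to zero in mean, so (10) gives $\mathbb E[\mathbf 1_{\mathcal G}Z^{w_*}]\le C\varepsilon+o(1)$. Substituting in (12) and applying Jensen's inequality conditionally on $\mathcal G$ proves both claims. ∎

## Appendix D: Proofs of Theorems 2–4

The upper bounds follow from Theorem 1. For the lower bounds, we may therefore assume that every $E_i$ is $O(d)$ at fixed $\varepsilon$. We draw instances at random, and $E_i$ now includes the average over the instance.

In the instances built from (3), multiplying all linear terms by a small constant enforces AS2. This changes $\varepsilon$ by a factor depending only on $N$ and $\kappa$, which does not affect (1).

We also use the following bound. Suppose party $i$ publishes only symbols of the form $X+\mathcal N(0,\varsigma^2)$, with total input energy $E$. Given the past, other parties' messages carry no information about $A_i$, and each of its own carries at most $\mathbb EX^2/(2\varsigma^2)$. The chain rule gives
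$$I_i\le E/(2\varsigma^2).\tag{13}$$

### A. Proof of Theorem 2

Define
$$\rho(\lambda)=\frac{n(\lambda-\mu)(\beta-\lambda)}{(\mu+n\lambda)(\beta+n\lambda)},\qquad\text{so that}\qquad\frac N{1-\rho(\lambda)}=\frac{\mu\beta+n\lambda(\mu+\beta)+n^2\lambda^2}{\mu\beta+n\lambda^2}.$$
The last expression is a Rayleigh quotient at the vector $(\sqrt{\mu\beta},\sqrt n\,\lambda)$. The matrix has diagonal entries $1$ and $n$, and off-diagonal entries $\sqrt n(\kappa+1)/(2\sqrt\kappa)$. Its largest eigenvalue is $N\tau$, with a positive eigenvector. Hence some $\lambda>0$ satisfies $\rho(\lambda)=1-1/\tau$. This value is positive, so $\mu<\lambda<\beta$. Fix this $\lambda$.

Take $M=N$, $D=d$ and $(a_i,b_i,\omega_i)=(\mu,\beta,n\lambda)$. Then $\Omega=N\lambda$ and $nv_i=\rho(\lambda)$. An orthogonal protocol is a blackboard protocol in which the noise is part of the sender's private randomness. Proposition 1(b) and (13) give $e^{\rm sum}_{\rm orth}\ge N\tau$. This also implies $e^{\rm user}_{\rm orth}\ge\tau$. ∎

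### B. Proof of Theorem 3

We first reduce a MAC protocol to two parties. Let party 1 be user $i$, and let party 2 consist of all other users. Fix $\zeta\in(0,1)$. For each channel use, party 1 publishes $X_{i,t}+\mathcal N(0,(1-\zeta)\sigma^2)$, and party 2 publishes $\sum_{j\ne i}X_{j,t}+\mathcal N(0,\zeta\sigma^2)$. The sum of the two messages simulates $Y_t$ exactly.

By (13), $I_1\le E_i/(2(1-\zeta)\sigma^2)$ and $I_2=O(d)$. Suppose the parties face the problem (3) in a dimension $D$ proportional to $d$. The constant in Proposition 1(a) does not depend on $\zeta$, so letting $\zeta\to0$ gives
$$\liminf_{d\to\infty}\frac{E_i}{\sigma^2D}\ge\frac1{1-v_1v_2}\log\frac1{C\varepsilon}.\tag{14}$$

Now take $D=d$ and
$$(a_1,b_1,\omega_1)=(\mu,\beta,n\lambda),\qquad(a_2,b_2,\omega_2)=(n\mu,n\beta,\lambda'),\qquad\lambda'=\mu\beta/\lambda.$$
Give the first loss to user 1, and $1/n$ times the second loss to every other user. Then AS1 holds, and
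$$v_1v_2=\frac{(\lambda'-\mu)(\beta-\lambda')}{(\mu+n\lambda)(\beta+n\lambda)}\cdot\frac{n^2(\lambda-\mu)(\beta-\lambda)}{(n\mu+\lambda')(n\beta+\lambda')}=\rho(\lambda)^2.$$
Since $1/(1-\rho(\lambda)^2)=\tau^2/(2\tau-1)$, the claim follows from (14). ∎

### C. Proof of Theorem 4

*The bound $N$.* This is the usual cut-set argument. Let $f_i(\theta)=\frac\mu2|\theta-\theta_i|^2$, with the $\theta_i$ independent and uniform in the unit ball. The vector $N\hat\theta-\sum_{j\ne i}\theta_j$ estimates $\theta_i$ with mean squared error at most $N^2\varepsilon$. The entropy of $\theta_i$ is $\frac d2\log(2\pi e/d)-O(\log d)$. The Gaussian maximum-entropy bound and the chain rule give
$$\frac{E_i}{2\sigma^2}\ge I\big(\theta_i;\hat\theta\,\big|\,(\theta_j)_{j\ne i}\big)\ge\frac d2\log\frac1{N^2\varepsilon}-O(\log d).$$
Summing over $i$ gives $e^{\rm sum}_{\rm air}\ge N$. It remains to treat the case $\sqrt\kappa>11N$.

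*A two-party problem of low rank.* Put
$$L=\beta-\mu,\qquad z=\frac N{\sqrt{\kappa-1}}\le\frac14,\qquad y=\frac z{2N},\qquad g=\frac{N\mu}L=\frac{z^2}N.$$
In Section IV-A, choose
$$(a_1,b_1,\omega_1)=(\mu,\beta,Lz-\mu),\qquad(a_2,b_2,\omega_2)=(n\mu,n\mu+L,Ly+\mu).$$
Then $\Omega=L(y+z)$, the required inequalities hold, and
$$v_1v_2=\frac y{y+g}\cdot\frac{z-g}z\cdot\frac{1-y}{1+y+g}\cdot\frac{1+g-z}{1+z}.$$
All four factors lie in $(0,1)$, so
$$1-v_1v_2\le\frac gy+\frac gz+(2y+g)+(2z-g)=\frac{4N+2}{\sqrt{\kappa-1}}.\tag{15}$$

We can write $A_1=\mu I+L\Pi$ and $A_2=n\mu I+L(I-\Lambda)$, where $\Pi$ and $\Lambda$ are independent uniformly random orthogonal projections. Their ranks, divided by $D$, tend to
$$\frac{y(1+z)}{y+z}\qquad\text{and}\qquad\frac{(y+g)(1+g-z)}{y+z}.$$
Both are at most $(1+z)/(2N+1)$. For the second, use $y+g=y(1+2z)$ and $g\le z^2/2$.

Take $u$ independent and uniform on the sphere. Call the span of $u$ and the two ranges the *block* of the triple $(\Pi,\Lambda,u)$. Almost surely it has a fixed dimension
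$$k\le\frac{2.5\,D}{2N+1}+O(1).$$

*Hiding $n$ copies.* Choose $D$ maximal with $d'=D+(n-1)k\le d$. Then
$$\liminf_{d\to\infty}\frac Dd\ge\frac{2N+1}{4.5N-4}.\tag{16}$$
We work in $\mathbb R^{d'}$, and pad every loss with $\frac\mu2|\cdot|^2$ in the unused coordinates.

Draw $n$ independent triples. Map their blocks isometrically onto $n$ fixed, mutually orthogonal subspaces of $\mathbb R^{d'}$, and then apply one Haar-distributed orthogonal map to the whole space. Denote the results by $(\Pi_j,\Lambda_j,u_j)$. The losses are
$$f_j(\theta)=\tfrac12\theta^T(\mu I+L\Pi_j)\theta-\langle(\mu+\omega_1)u_j+L\Pi_ju_j,\theta\rangle,\qquad j\le n,$$
$$f_N(\theta)=\tfrac12\theta^T\Big(\beta I-L\sum_j\Lambda_j\Big)\theta-\sum_j\langle(n\mu+L+\omega_2)u_j-L\Lambda_ju_j,\theta\rangle.$$
Since $\sum_j\Lambda_j$ is an orthogonal projection, AS1 holds.

Fix $i\le n$. Let $\mathcal V_i$ be the orthogonal complement of the other blocks, which has dimension $D$. Given the other triples, the Haar map is still uniform on this complement. Hence $(\Pi_i,\Lambda_i,u_i)$ has its original law inside $\mathcal V_i$. Make the other triples and $u_i$ public, and identify $\mathcal V_i$ with $\mathbb R^D$. The projections $\Pi_i$ and $\Lambda_i$ are then independent of each other and of the public data. Given these data, $\Pi_i$ determines $f_i$, and $\Lambda_i$ determines all other losses.

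The subspace $\mathcal V_i$ is invariant under every Hessian. On it, $f_i$ and $\sum_{j\ne i}f_j$ are exactly the two losses (3). The projection of $\hat\theta$ on $\mathcal V_i$ therefore solves the two-party problem with no larger error, and (14) applies to user $i$.

This holds for every $i\le n$ under the same distribution of instances. Summing (14) over $i$ and using (15) and (16),
$$e^{\rm sum}_{\rm air}\ge n\cdot\frac{2N+1}{4.5N-4}\cdot\frac{\sqrt{\kappa-1}}{4N+2}=\frac{(N-1)\sqrt{\kappa-1}}{9N-8}\ge\frac{\sqrt{\kappa-1}}{10}\ge\frac{\sqrt\kappa}{11}.\qquad∎$$
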